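# Exact Tails of Contractive Stochastic Approximation: Entropy Control and Anomalous Large Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error quantiles of a given stochastic approximation (SA) algorithm with stepsizes $\alpha/(k+h)$, multiplicative noise driven by a finite Markov chain, and possibly unbounded iterates. As $\delta\to0$, and uniformly in $k$, the $(1-\delta)$-quantile is approximated by the value of a deterministic control problem with relative-entropy budget $\log(1/\delta)$. We also obtain a necessary and sufficient condition for each Weibull tail.

For nondegenerate linear SA, the relative error of the approximation vanishes, and the upper and lower bounds match on each instance. For irreducible instances, two numbers govern the answer: the decay rate $\lambda$ of the mean dynamics and the growth rate $\Lambda$ under arbitrary switching. When $\Lambda>0$, large deviations occur at speed $k^{\lambda/(\lambda+\Lambda)+o(1)}$ instead of $k$. For independent samples and a simple leading eigenvalue, we find the sharp asymptotics throughout $1\ll\log(1/\delta)\ll k$. They contain an almost periodic factor, and we show that this factor can prevent a large deviation limit from existing.

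## 1 Introduction

Stochastic approximation [18] solves a fixed-point equation $\bar F(x)=x$ in $\mathbb R^d$ from noisy evaluations of $\bar F$, through the recursion
$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k\big),\qquad \alpha_k=\frac{\alpha}{k+h}.\tag{1}$$
Stochastic gradient descent (SGD), temporal-difference (TD) learning and $Q$-learning all have this form. Their noise is typically multiplicative, meaning that it grows with the iterate. A run of bad samples then enlarges both the error and the noise that follows.

Chen, Maguluri and Zubeldia [6] showed that this feedback produces Weibull tails. Suppose that $\bar F$ is a $\gamma_c$-contraction with fixed point $x^*$, and that the noise is at most $\sigma(1+\|x\|)$. Let $D=\sigma+\gamma_c-1>0$ and $L=\log(1/\delta)$. Their bound, as sharpened and extended to Markovian noise in [1], is
$$\|x_k-x^*\|=\tilde O\big(L^{\alpha D+1/2}/\sqrt k\big)\quad\text{with probability }1-\delta .$$
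A scalar example shows that no bound of this product form can have a smaller power of $L$ for all instances.

This does not identify the tail of a given algorithm. The number $D$ depends on a choice of norm and can be positive when the tail is sub-Gaussian. Nor does the scalar example determine the joint dependence on $k$ and $\delta$. We therefore study the quantile itself,
$$q_k(\delta)=\min\{\epsilon\ge0:\ \mathbb P(\|x_k-x^*\|>\epsilon)\le\delta\},$$
for one instance at a time. Table 1 shows the outcome for linear SA.

| | Guarantees from [6, 1] | This paper (two-sided, each instance) |
|---|---|---|
| $q_k(\delta)$ for $k\ge L$ | $\tilde O(L^{\alpha D+1/2}k^{-1/2})$ | $\Theta\big(\sqrt{L/k}+L^{\alpha(\lambda+\Lambda)}k^{-\alpha\lambda}\big)$ |
| $-\log\mathbb P(\text{error}>\epsilon)$, fixed $\epsilon$ | $\tilde\Omega(k^{1/(2\alpha D+1)})$ | $\Theta(k^{\lambda/(\lambda+\Lambda)})$ |
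| Sample complexity | $\tilde O(L^{2\alpha D+1}\epsilon^{-2})$ | $\Theta\big(L\epsilon^{-2}+L^{1+\Lambda/\lambda}\epsilon^{-1/(\alpha\lambda)}\big)$ |

*Table 1: Linear SA under the hypotheses of Corollary 2.2. Here $\lambda$ is the decay rate of the mean dynamics and $\Lambda>0$ is the growth rate under arbitrary switching.*

Our contributions are as follows.

- *Contractive SA.* For nonlinear, possibly nonsmooth operators, we approximate $q_k(\delta)$ by a deterministic control problem, uniformly in $k$. We also characterize exactly which Weibull bounds hold.
- *Linear SA.* We determine $q_k(\delta)$ up to constants for all $k$ and all small $\delta$. The parameter that replaces $D$ is the Lyapunov exponent of a switched system, the continuous-time analogue of the joint spectral radius.
- *Sharp Asymptotics.* We identify the leading constant in the Gaussian regime, in the Weibull regime, and across the transition between them. In the Weibull regime it can oscillate forever.

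### 1.1 Challenges & Our Techniques

Finite-horizon large deviation theory does not apply directly. The relevant trajectories travel a distance that diverges with $L$, over an unbounded interval of ODE time. They also depend on the very first samples, for which no averaging holds. We proceed in three steps.

*Step 1: A Deterministic Comparison.* We cut time into dyadic blocks starting near $L$ and bound the influence of each block on $x_k$. The influence decays geometrically away from time $L$ and away from time $k$. For linear SA we use norms adapted to the algebra generated by the random matrices, so that only a constant factor is lost.

*Step 2: Finitely Many Statistics.* Prescribing the first $\eta L$ samples costs only $O(\eta L)$ in log-probability, so we treat them as adversarial. By Step 1, the other samples matter only through a bounded number of linear statistics. Their deviations are governed by relative entropy.

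*Step 3: Solving the Control Problem.* An extremal norm gives the growth of the reachable set. It also makes the rescaled reachable sets evolve nonexpansively, which yields the almost periodic factor.

### 1.2 Related Literature

*Concentration Bounds.* The closest works are [6] and [1]. Sub-Gaussian maximal bounds are obtained in [17, 4] with stepsizes that depend on $\delta$. These papers already show that multiplicative noise is benign once the stepsize is of order $1/L$. Constant-stepsize linear SA is treated in [11]. Our telescoping along a flow is a discrete form of the Alekseev argument of [19].

*Large Deviations.* The results of [10, 13] concern a recursion restarted from a given state and followed over bounded ODE time. Their speed is $k$ for our stepsizes. Finite-horizon moderate deviations appear in [9], and last-iterate rates at speed $k$ for SGD with sub-Gaussian noise in [2]. Replacing a rare event by its marginals is an idea from [7, 5].

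*Analogous Phenomena.* For Rademacher sums, Montgomery-Smith [15] showed that the $L$ largest terms behave adversarially and the rest behave like a Gaussian. Theorem 2.2 is a counterpart for SA. Our transition formula resembles Nagaev's for stretched-exponential sums [16], and the oscillation resembles Harris's for branching processes [12].

*Switched Systems.* We use Barabanov's norm [3, 20] and the Dafermos–Slemrod argument for contraction semigroups [8]. Joint spectral radii have also been used to study $Q$-learning [14], where the switching comes from greedy policies.

To our knowledge, no earlier result gives matching bounds, jointly in $k$ and $\delta$, for a general multidimensional instance with expansive multiplicative noise.

Section 2 states the results and Sections 3–6 prove them. Section 7 gives applications. Technical lemmas are proved in the appendices.

## 2 Main Results

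Fix a norm $\|\cdot\|$, a deterministic $x_0$, and $\alpha,h>0$.

**Assumption 2.1.** $\{Y_k\}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal Y$, with transition matrix $P$ and stationary distribution $\mu$. Each $F(\cdot,y)$ is Lipschitz, and $\bar F=\sum_y\mu(y)F(\cdot,y)$.

**Assumption 2.2.** One of the following holds.

(a) $\bar F$ is a $\gamma_c$-contraction for $\|\cdot\|$, and $\alpha(1-\gamma_c)>1/2$.

(b) $F(x,y)=x+A(y)x-b(y)$ and $\alpha\lambda>1/2$, where $-\lambda$ is the largest real part of an eigenvalue of $\bar A=\sum_y\mu(y)A(y)$.

Positive constants $c,C$ depend only on the instance, which includes $x_0,\alpha,h$ and the norm. Any further dependence is shown by a subscript. We write $\asymp$ for equality up to such constants, $|\cdot|$ for Euclidean norms, and $r^M=e^{(\log r)M}$ for a matrix $M$.

A *word* of length $n$ is a value of $(Y_0,\dots,Y_{n-1})$ that has positive probability. A *control* is a sequence $u=(u_i)$ of probability vectors on $\mathcal Y$. We identify letters with point masses, so words are controls. For $\nu\in\mathbb R^{\mathcal Y}$, put
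$$f(x,\nu)=\sum_y\nu(y)(F(x,y)-x),\qquad \xi(\nu)=f(x^*,\nu),\qquad A(\nu)=\sum_y\nu(y)A(y).$$
A control drives the deterministic recursion
$$x^u_{i+1}=x^u_i+\alpha_if(x^u_i,u_i),\qquad x_0^u=x_0.\tag{2}$$
Let $R(n)=\max_y\|x_n^y-x^*\|$, over words $y$, be the worst-case error at time $n$.

Let $p\le1/2$ be a positive lower bound on all nonzero initial and transition probabilities. Set
$$L=\log(1/\delta),\qquad \zeta=\frac1{4\log(1/p)},\qquad \ell=\lfloor\zeta L\rfloor .$$
Every word of length $k\le2\ell$ has probability greater than $\delta$, so $q_k(\delta)=R(k)$ in that range. It remains to consider $k\ge2\ell$.

### 2.1 A Variational Formula for the Quantiles

Fix $\eta\in(0,\zeta/2]$ and let $m=\lfloor\eta L\rfloor$. For a word $w$ of length $m$, let $\mathbb P_w$ be the law of $(Y_0,\dots,Y_{k-1})$ given that it starts with $w$. For a law $\mathbb Q$ of this vector, let $u(\mathbb Q)$ be its sequence of one-time marginals. Define
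$$V_k^\eta(\delta)=\max_w\ \max\big\{\|x_k^{u(\mathbb Q)}-x^*\|:\ \mathrm{KL}(\mathbb Q\|\mathbb P_w)\le L\big\}.$$
For i.i.d. samples, the product of the marginals has the smallest relative entropy, so the constraint is simply $\sum_{i\ge m}\mathrm{KL}(u_i\|\mu)\le L$.

The following norms measure how much an error at time $n\le k$ can matter at time $k$:
$$N_n(x)=\begin{cases}(n/k)^{\alpha(1-\gamma_c)}\|x\|&\text{in case (a)},\\[2pt] \max\{\|(k/n)^{\alpha\bar A}Gx\|:\ G\in\mathfrak A,\ \|G\|\le1\}&\text{in case (b)}.\end{cases}$$
Here $\mathfrak A$ is the matrix algebra generated by $I$ and the $A(y)$. With $y$ ranging over words, put
$$B_k(\delta)=\sqrt{L/k}+\max_yN_\ell(x_\ell^y-x^*).$$

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(1) For all small $\delta$ and all $k\ge2\ell$, we have $q_k(\delta)\le CB_k(\delta)$. Moreover, with probability at least $1-\delta$,*
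$$\|x_k-x^*\|\le CB_k(\delta)\sqrt{1+(\log\log k)/L}\qquad\text{for all }k\ge2\ell .$$

*(2) For every $\eta\in(0,\zeta/2]$,*
$$\limsup_{\delta\to0}\ \sup_{k\ge2\ell}\ \frac{|q_k(\delta)-V_k^\eta(\delta)|}{B_k(\delta)}\le C\eta .$$

In the nonlinear case, $B_k$ can be much larger than $q_k$ if the contraction factor is pessimistic. Even so, the theorem determines the best Weibull exponent of every instance.

**Corollary 2.1.** *Let $\beta\in(0,2]$. There exist $K_1,K_2>0$ such that*
$$\mathbb P(\sqrt k\,\|x_k-x^*\|>\epsilon)\le K_1e^{-K_2\epsilon^\beta}\quad\text{for all }k\ge1,\ \epsilon>0$$
*if and only if $R(n)=O(n^{1/\beta-1/2})$. In particular, the tail is sub-Gaussian if and only if the iterates are deterministically bounded.*

*Proof.* The error $R(n)$ occurs with probability at least $p^n$, which gives necessity. Conversely, $N_\ell(x)\le C\sqrt{\ell/k}\,\|x\|$, so $\sqrt k\,q_k(\delta)\le C\sqrt L(1+R(\ell))=O(L^{1/\beta})$ for $k\ge2\ell$. For $k<2\ell$, we have $\sqrt kR(k)=O(L^{1/\beta})$. ∎

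### 2.2 Matching Bounds for Linear Stochastic Approximation

Let $\mathcal M$ be the convex hull of the empirical distributions of the simple cycles in the transition graph of $P$. For i.i.d. samples it is the whole simplex. We call a linear instance *irreducible* if the matrices $A(\nu)$, $\nu\in\mathcal M$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

**Assumption 2.3.** We have $\xi(\nu)\ne0$ for some $\nu\in\mathcal M$. In addition, either $P(y,y)>0$ for all $y$, or the instance is irreducible.

For i.i.d. samples, this says only that the noise does not vanish at $x^*$.

Let $\mathcal S_t$ be the set of values $Z(t)$ of solutions to $\dot Z=A(\nu(t))Z$, $Z(0)=I$, with $\nu(\cdot)$ measurable and $\mathcal M$-valued. Define
$$\Lambda=\lim_{t\to\infty}\frac1t\log\max_{U\in\mathcal S_t}\|U\| .$$
When $\Lambda>0$, write $\omega=\alpha(\lambda+\Lambda)$ and $\kappa=\lambda/(\lambda+\Lambda)$.

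**Theorem 2.2.** *Suppose that Assumptions 2.1, 2.2(b) and 2.3 hold. The following statements hold for all small $\delta$ and all $k\ge2\ell$.*

*(1) We have $q_k(\delta)\asymp B_k(\delta)$, and*
$$\limsup_{\delta\to0}\ \sup_{k\ge2\ell}\left|\frac{q_k(\delta)}{V_k^\eta(\delta)}-1\right|\le C\eta .$$

*(2) Suppose that the instance is irreducible. If $\Lambda<0$, then $R$ is bounded and $q_k(\delta)\asymp\sqrt{L/k}$. If $\Lambda=0$, then $R(n)=O(\log n)$. If $\Lambda>0$, then $R(n)\asymp n^{\alpha\Lambda}$ for large $n$, and*
$$q_k(\delta)\asymp\sqrt{L/k}+L^{\alpha\Lambda}\,\|(k/L)^{\alpha\bar A}\| .$$

Thus the quantile is a Gaussian term plus the error left by an adversary who controls the first $\Theta(L)$ samples. For an irreducible instance with $\Lambda>0$, Corollary 2.1 shows that the best Weibull exponent is $2/(1+2\alpha\Lambda)$ and that it is attained. We also obtain a Bernstein-type inequality that can be reversed.

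**Corollary 2.2.** *In Theorem 2.2(2), let $\Lambda>0$, and let the eigenvalues of $\bar A$ with real part $-\lambda$ be semisimple. Then, for $Ck^{-1/2}\le\epsilon\le ck^{\alpha\Lambda}$,*
$$-\log\mathbb P(\|x_k-x^*\|>\epsilon)\asymp\min\{k\epsilon^2,\ k^{\kappa}\epsilon^{1/\omega}\}.$$
*For $\epsilon\le1$ and small $\delta$, the time after which $q_k(\delta)$ stays at most $\epsilon$ has order $L\epsilon^{-2}+L^{1+\Lambda/\lambda}\epsilon^{-1/(\alpha\lambda)}$.*

*Proof.* Now $q_k(e^{-L})\asymp g(L):=\sqrt{L/k}+L^\omega k^{-\alpha\lambda}$, which gives the second claim. Let $L_*$ be the displayed minimum, so that $\epsilon\le g(L_*)\le2\epsilon$. We have $g(sL)\ge\sqrt s\,g(L)$ for $s\ge1$. Hence a large constant $s$ gives $q_k(e^{-L_*/s})\le\epsilon<q_k(e^{-sL_*})$. The range of $\epsilon$ ensures that $L_*/s$ is large and that $sL_*\le k$, so Theorem 2.2 applies at both levels. ∎

The exponent $\kappa$ does not depend on $\alpha$, $h$, or the norm.

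### 2.3 Sharp Asymptotics

Let $\Gamma=\sum_y\mu(y)\xi(y)\xi(y)^\top$, and let
$$\Sigma=\alpha^2\int_0^1r^{-2}\,r^{-\alpha\bar A}\,\Gamma\,(r^{-\alpha\bar A})^\top dr .$$
For i.i.d. samples, this is the covariance in the central limit theorem. A continuous function on $\mathbb R$ is *almost periodic* if its translates are precompact in the supremum norm. The supremum and infimum of such a function equal its upper and lower limits at $+\infty$.

**Theorem 2.3.** *In Theorem 2.2(2), let the samples be i.i.d. and let $\Lambda>0$. Suppose that $-\lambda$ is a simple eigenvalue of $\bar A$, with eigenvector $v$ of norm $\|v\|=1$, and that all other eigenvalues have smaller real parts.*

*(1) There is an almost periodic function $\chi$, with $\inf\chi>0$, such that as $L\to\infty$ and $k/L\to\infty$,*
$$q_k(\delta)\sim\max_{t\in[0,1],\ |g|\le1}\left\|\chi(\log tL)\,\frac{(tL)^\omega}{k^{\alpha\lambda}}\,v+\sqrt{\frac{2(1-t)L}{k}}\ \Sigma^{1/2}g\right\|.$$
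*The first term is read as zero when $t=0$.*

*(2) If $d=1$, then $\chi$ is constant. With $\phi(\theta)=\log\mathbb Ee^{\theta(A(Y_0)+\lambda)}$,*
$$\chi=\Big(\lim_{n\to\infty}\frac{R(n)}{n^{\alpha\Lambda}}\Big)\exp\left(\alpha\int_0^\infty\Big[\phi'(\theta)-(\lambda+\Lambda)\mathbf 1\{(\lambda+\Lambda)\theta>1\}\Big]\frac{d\theta}\theta\right),$$
*and $k^{-\kappa}\log\mathbb P(\|x_k-x^*\|>\epsilon)\to-(\epsilon/\chi)^{1/\omega}$ for every $\epsilon>0$.*

The variable $t$ is the fraction of the entropy budget spent early in the run. The Gaussian approximation of the quantile is asymptotically exact when $1\ll L\ll k^{(2\alpha\lambda-1)/(2\omega-1)}$. It fails by a diverging factor once $L$ is much larger than this threshold.

### 2.4 An Impossibility Result on Large Deviation Limits

The function $\chi$ cannot be replaced by a constant in general.

**Theorem 2.4.** *There is an instance of Theorem 2.3, with $d=2$ and $|\mathcal Y|=2$, that has the following property. For every $\epsilon>0$, the sequence $k^{-1/2}\log\mathbb P(\|x_k-x^*\|>\epsilon)$ eventually lies between two negative constants, but does not converge.*

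## 3 Proof of Theorem 2.1

From now on we translate so that $x^*=0$, and write $B=B_k(\delta)$. We take $L$ large in terms of the instance and of fixed parameters such as $\eta$, but never in terms of $k$.

Let $\varphi^u_{n',n}(x)$ be the solution of (2) at time $n'$, started from $x$ at time $n$. The constant control $\mu$ fixes the origin. For an interval $I=[n,n')$, put
$$\Delta_I(u,v)=\max_{n\le l\le n'}\Big|\sum_{i=n}^{l-1}\alpha_i(u_i-v_i)\Big| .$$

In the linear case, let $\Pi^u(n',n)=(I+\alpha_{n'-1}A(u_{n'-1}))\cdots(I+\alpha_nA(u_n))$ and $\Phi=\Pi^\mu$. Taking logarithms of the commuting factors gives
$$\Phi(n',n)=(n'/n)^{\alpha\bar A}\,(I+O(1/n)),\tag{3}$$
where the last factor is a polynomial in $\bar A$. Variation of constants gives
$$\Pi^u(n',n)=\Phi(n',n)+\sum_{i=n}^{n'-1}\alpha_i\Phi(n',i+1)A(u_i-\mu)\Pi^u(i,n).\tag{4}$$

### 3.1 A Deterministic Comparison

The four lemmas of Section 3 are proved in Appendix A.

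**Lemma 3.1.** *There is $a>1/2$ such that the following hold for large $n$ and $n\le n'\le k$.*

*(1) We have $N_n(x)\le C(n/k)^a\|x\|$. Each $f(\cdot,y)$ is $C$-Lipschitz for $N_n$. If $n'\le2n$, then $N_n\asymp N_{n'}$.*

*(2) If $\sum_{i=n}^{k-1}|u_i-\mu|^2\le Kn$, then*
$$N_{n'}\big(\varphi^u_{n',n}(x)-\varphi^u_{n',n}(x')\big)\le C_K(n'/n)^{1/4}N_n(x-x'),$$
$$\|\varphi^u_{k,n}(x)-\varphi^u_{k,n}(x')\|\le C_KN_n(x-x').$$

**Lemma 3.2.** *Let $N$ be a norm for which every $f(\cdot,y)$ is $K$-Lipschitz and $N(\xi(y))\le Ke_*$. If $n$ is large in terms of $K$ and $n\le n'\le Tn$, then for all controls $u,v$,*
$$N\big(\varphi^u_{n',n}(x)-\varphi^v_{n',n}(x)\big)\le C_{K,T}\,(N(x)+e_*)\,\Delta_{[n,n')}(u,v),$$
$$N(x)+e_*\le C_{K,T}\big(N(\varphi^u_{n',n}(x))+e_*\big).$$

Let $J$ be the least integer with $2^J\ell\ge k$. Put $n_{-1}=m$, $n_j=2^j\ell$ for $0\le j<J$, and $n_J=k$. Block $j$ is $[n_j,n_{j+1})$, and $\Delta_j$ denotes $\Delta$ on this block. For $j\ge0$, let $r_j=\min(j,J-1-j)$ be the distance to the nearer end.

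**Proposition 3.1.** *Let $y$ be a word with $\sum_{j\ge0}\Delta_j(y,\mu)\le K$. Let $u$ be a control that agrees with $y$ before time $m$ and satisfies $\sum_{i\ge\ell}|u_i-\mu|^2\le KL$. Then*
$$\|x_k^y-x_k^u\|\le C_{K,\eta}B\,\Delta_{-1}(y,u)+C_KB\sum_{j=0}^{J-1}2^{-cr_j}\,2^{j/2}\Delta_j(y,u).$$

*Proof.* Write $x_i=x_i^y$, $X_j=N_{n_j}(x_{n_j})$ and $e_j=(n_j/k)^a$. For any control $v$,
$$x_{n_j}-\varphi^v_{n_j,\ell}(x_\ell)=\sum_{i=0}^{j-1}\Big[\varphi^v_{n_j,n_{i+1}}(x_{n_{i+1}})-\varphi^v_{n_j,n_{i+1}}\big(\varphi^v_{n_{i+1},n_i}(x_{n_i})\big)\Big].\tag{5}$$
By Lemmas 3.1(1) and 3.2, the two arguments in the $i$th bracket differ by at most $C(X_i+e_i)\Delta_i(y,v)$ in the norm $N_{n_{i+1}}$.

First take $v=\mu$ and $j<J$. Lemma 3.1(2) gives
$$2^{-j/4}X_j\le CX_0+C\sum_{i<j}2^{-i/4}(X_i+e_i)\Delta_i(y,\mu).$$
Since $2^{-i/4}e_i$ is increasing, Gronwall's inequality yields $X_j\le C_K(2^{j/4}X_0+e_j)$. Therefore
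$$2^{-j/2}(X_j+e_j)\le C_K\Big(2^{-j/4}X_0+\sqrt{\ell/k}\,(n_j/k)^{a-1/2}\Big)\le C_K2^{-cr_j}B,$$
with $c=\min(1/4,\,a-1/2)$.

Now take $v=u$ and $j=J$ in (5). The second bound of Lemma 3.1(2) shows that $\|x_k-\varphi^u_{k,\ell}(x_\ell)\|$ is at most the second term in the proposition.

Finally, $\|\varphi^u_{k,\ell}(x_\ell)-x_k^u\|\le C_KN_\ell(x_\ell-x_\ell^u)$. Applying both parts of Lemma 3.2 on $[m,\ell)$ with $N=N_\ell$ bounds this by $C_{K,\eta}(X_0+e_0)\Delta_{-1}(y,u)$. Since $X_0+e_0\le CB$, the proof is complete. ∎

### 3.2 Reduction to Finitely Many Statistics

**Lemma 3.3.** *Let $w$ be a word of length $m$.*

*(1) For $I=[n,n')$ with $n\ge m$, and for $t\ge1$, we have $\mathbb P_w\big(\Delta_I(Y,\mu)>C\sqrt{t|I|}/n\big)\le e^{-t}$.*

*(2) If $u=u(\mathbb Q)$, then $\sum_{i\ge m}|u_i-\mu|^2\le C(1+\mathrm{KL}(\mathbb Q\|\mathbb P_w))$.*

Apply part (1) to block $j$ with $t=3L+r_j$. Outside an event of $\mathbb P_w$-probability at most $4e^{-3L}$,
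$$2^{j/2}\Delta_j(Y,\mu)\le C(1+r_j)\qquad(0\le j<J).\tag{6}$$
In particular, $\sum_j\Delta_j(Y,\mu)\le C$.

*Proof of Theorem 2.1(1).* Let $u$ agree with $Y$ before time $\ell$ and equal $\mu$ afterwards. Then $\|x_k^u\|\le CB$ by Lemma 3.1. On (6), Proposition 3.1 gives $\|x_k\|\le CB$.

For the maximal bound, apply Lemma 3.3(1) to every interval $[2^j\ell,2^{j+1}\ell)$ with $t=L+2\log(j+2)$. The failure probabilities sum to less than $\delta$. On the remaining event, for every $k$, we have $\sum_j\Delta_j(Y,\mu)\le C$ and $2^{j/2}\Delta_j(Y,\mu)\le C\sqrt{1+(\log\log k)/L}$. Proposition 3.1 applies again. ∎

To prove part (2), we need to reduce the entropy of a law without moving its trajectory much. Suppose that $\mathrm{KL}(\mathbb Q\|\mathbb P_w)\le2L$. Let $\mathbb Q'$ draw the first $\ell$ samples from $\mathbb Q$ and then follow $P$. Its relative entropy is at most $\ell\log(1/p)\le L/4$. Put $\mathbb Q^t=(1-t)\mathbb Q+t\mathbb Q'$ and $u^t=u(\mathbb Q^t)$ for $t\in[0,1]$. By convexity,
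$$\mathrm{KL}(\mathbb Q^t\|\mathbb P_w)\le(1-t)\,\mathrm{KL}(\mathbb Q\|\mathbb P_w)+tL/4.\tag{7}$$
Lemma 3.3(2) and Cauchy–Schwarz give
$$\Delta_I(u^t,\mu)\le C\sqrt{L|I|}/n\qquad\text{for }I=[n,n'),\ n\ge m.\tag{8}$$
Since $u^t$ is affine in $t$, it follows that $2^{j/2}\Delta_j(u^s,u^t)\le C|s-t|$ for $j\ge0$. Also $\Delta_{-1}(u^s,u^t)=0$.

Fix integers $M$ and $H$. Call block $j$ *relevant* if $j=-1$ or $r_j\le M$. Split each relevant block into at most $H$ intervals of length at most $2\max(n_j,\ell)/H$. Define a vector with one component for each such interval $I$, lying in block $j$:
$$S(u)=\Big(2^{j/2}\sum_{i\in I}\alpha_i(u_i-\mu)\Big)_I .$$
Note that $\mathbb E_{\mathbb Q}S(Y)=S(u(\mathbb Q))$.

Let $\mathcal G$ be the set of words that satisfy (6), and that satisfy the bound (8) on each of these intervals. Lemma 3.3(1), with $t=3L$, gives $\mathbb P_w(\mathcal G^c)\le e^{-2L}$. The dimension of $S$, and its size on $\mathcal G$, are bounded independently of $L$ and $k$.

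**Proposition 3.2.** *Given $\eta$ and $\epsilon>0$, there are $M$, $H$ and $\tau>0$ with the following property. If $y\in\mathcal G$ starts with $w$ and $|S(y)-S(u^s)|\le\tau$, then for every $t\in[0,1]$,*
$$\|x_k^y-x_k^{u^t}\|\le(\epsilon+C|s-t|)B .$$
*The constant $C$ does not depend on $\eta$ or $\epsilon$.*

*Proof.* On relevant blocks, $2^{j/2}\Delta_j(y,u^s)\le H\tau+C_\eta H^{-1/2}$. Indeed, $S$ controls the sums over complete intervals, and (8) controls the last incomplete one. On the other blocks, (6) and (8) give the bound $C(1+r_j)$.

Apply Proposition 3.1 to $y$ and $u^t$, using $\Delta_j(y,u^t)\le\Delta_j(y,u^s)+\Delta_j(u^s,u^t)$. Choose $M$ large, then $H$ large, then $\tau$ small. ∎

### 3.3 Completing the Proof

**Lemma 3.4.** *Let $G=\sum_{i=m}^{k-1}g_i(Y_i)$ have dimension at most $K$. Suppose that $\max_y|g_i(y)|\le K$ and $\sum_i\max_y|g_i(y)|^2\le KL$. If $L$ is large in terms of $K$ and $\tau$, and $\mathrm{KL}(\mathbb Q\|\mathbb P_w)\le L$, then*
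$$\mathbb P_w\big(|G-\mathbb E_{\mathbb Q}G|\le\tau L\big)\ge\exp\big(-\mathrm{KL}(\mathbb Q\|\mathbb P_w)-C_{K,\tau}\sqrt L\big).$$

The lemma applies to $G=LS(Y)$, with $K$ depending on $\eta,M,H$. On a relevant block $j\ge0$, there are at most $2^j\ell$ summands, each of size at most $C2^{-j/2}$. On block $-1$, there are at most $\ell$ summands, each of size at most $C_\eta$.

*Upper bound.* Fix $w$. Cover $S(\mathcal G)$ by $n_c$ closed cubes of diameter at most $\tau$, with $n_c$ independent of $L$ and $k$. Call a cube *heavy* if $S(Y)$ lies in it with $\mathbb P_w$-probability at least $\delta/(2n_c)$. With probability at least $1-\delta/2-\delta^2\ge1-\delta$, we have $Y\in\mathcal G$ and $S(Y)$ lies in a heavy cube.

For a heavy cube, let $\mathbb Q$ be $\mathbb P_w$ conditioned on $S(Y)$ lying in it. Then $\mathrm{KL}(\mathbb Q\|\mathbb P_w)\le L+\log(2n_c)$. By convexity of the cube, $S(u^0)$ lies in it too. For $t=2\log(2n_c)/L$, inequality (7) shows that $\mathbb Q^t$ is feasible for $V_k^\eta$. Proposition 3.2, with $s=0$, bounds the error on the event above. Since $w$ was arbitrary,
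$$q_k(\delta)\le V_k^\eta(\delta)+(\epsilon+o(1))B .$$

*Lower bound.* Let $(w,\mathbb Q)$ attain $V_k^\eta(\delta)$, and take $t=\eta/\zeta$. The word $w$ has probability at least $p^m\ge e^{-tL/4}$. By (7), $\mathbb Q^t$ has relative entropy at most $L-3tL/4$.

Consider the event that $Y$ starts with $w$, lies in $\mathcal G$, and satisfies $|S(Y)-S(u^t)|\le\tau$. By Lemma 3.4, its probability is at least
$$e^{-tL/4}\big(e^{-L+3tL/4-o(L)}-e^{-2L}\big)>\delta .$$
On this event, Proposition 3.2 gives $\|x_k-x_k^{u^0}\|\le(\epsilon+Ct)B$. Hence $q_k(\delta)\ge V_k^\eta(\delta)-(\epsilon+C\eta)B$.

All estimates are uniform in $k$. Letting $\epsilon\to0$ proves Theorem 2.1(2). ∎

## 4 Proof of Theorem 2.2

For part (1), it suffices to show that $V_k^\eta\ge cB$ for large $L$, with $c$ independent of $\eta$. Theorem 2.1 then gives the ratio bound. With one small $\eta$, it also gives $q_k\asymp B$. We treat the two terms of $B$ separately.

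### 4.1 The Gaussian Term

Choose a cycle whose empirical distribution $\nu$ satisfies $\xi(\nu)\ne0$, and let $\pi$ be its edge frequencies. For $t\le1/2$, set $\mu_t=(1-t)\mu+t\nu$ and define a kernel $P_t$ by
$$\mu_t(y)P_t(y,y')=(1-t)\mu(y)P(y,y')+t\pi(y,y').$$
This kernel has stationary distribution $\mu_t$ and the same support as $P$. It satisfies $P_t\ge cP$ and $|P_t-P|\le Ct$. So it mixes uniformly in $t$, and each transition costs at most $Ct^2$ in relative entropy.

Fix a small $s>0$. Let $n=\lceil(1-s)k\rceil$ and $t=t_0\sqrt{L/k}$. Let $u=u(\mathbb P_w)$, and let $u'$ be the marginals obtained by drawing $Y_n,\dots,Y_{k-1}$ with $P_t$ instead. Both are feasible if the constant $t_0$ is small. By mixing,
$$\sum_{i\ge n}|u_i'-u_i-t(\nu-\mu)|\le C .$$

If $\|x_k^u\|\ge s$, then $V_k^\eta\ge s\ge cs\sqrt{L/k}$. Otherwise, Lemma 3.2 shows that $x_i^u$ is bounded on $[n,k]$. Summing its increments gives $\|x_i^u\|\le Cs$ there. For $l\in[n,k]$,
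$$x_l^{u'}-x_l^u=\sum_{i=n}^{l-1}\alpha_if(x_i^u,u_i'-u_i)+\sum_{i=n}^{l-1}\alpha_iA(u_i')(x_i^{u'}-x_i^u).$$
The first sum equals $t(\xi(\nu)+O(s))\sum_{i=n}^{l-1}\alpha_i+O(1/k)$. By Gronwall's inequality, the second is $O(ts^2+1/k)$. Thus
$$\|x_k^{u'}-x_k^u\|\ge cts-Cts^2-C/k .$$
Choose $s$ small and note that $tk\to\infty$. In either case,
$$V_k^\eta\ge c\sqrt{L/k}.\tag{9}$$

### 4.2 The Adversarial Term

Let $\mathfrak A_0\subseteq\mathfrak A$ be the algebra generated by $I$ and $A(\mathcal M)$. We claim that
$$N_\ell(x)\asymp\max\{\|(k/\ell)^{\alpha\bar A}Gx\|:\ G\in\mathfrak A_0,\ \|G\|\le1\}.\tag{10}$$
If every state has a loop, then $\mathfrak A_0=\mathfrak A$. In the irreducible case, the invariant subspace $\mathfrak A_0x$ equals $\mathbb R^d$ for $x\ne0$. By compactness of the unit sphere, $\{Gx:G\in\mathfrak A_0,\|G\|\le1\}$ then contains the ball of radius $c\|x\|$. So both sides of (10) have order $\|(k/\ell)^{\alpha\bar A}\|\,\|x\|$.

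Consider products $U=e^{t_rA(\nu_r)}\cdots e^{t_1A(\nu_1)}$, where the $\nu_i$ come from cycles, $t_i\ge0$, and $\sum t_i\le\alpha/2$. Differentiating at $t=0$ shows that they span $\mathfrak A_0$. Fix a basis among them.

Let $y$ maximize $X=N_\ell(x_\ell^y)$, and put $x=x_\ell^y$. By (10), some basis element $U$ satisfies $\|(k/\ell)^{\alpha\bar A}Ux\|\ge cX$.

Extend $y$ by following the cycles of $U$ in order, each for total stepsize $t_i+O(1/\ell)$, joined by paths of bounded length. This gives a word $y'$ of length $n\le2\ell$ with $\Pi^{y'}(n,\ell)=U+O(1/\ell)$. The error term belongs to $\mathfrak A$, and the additive terms on $[\ell,n)$ have bounded norm. Therefore
$$N_\ell(x_n^{y'}-Ux)\le CX/\ell+C\sqrt{L/k}.$$

Let $\mathbb Q$ be the law of the chain conditioned on $y'$. It is feasible because its relative entropy is at most $2\ell\log(1/p)\le L/2$. Its marginals satisfy $|u_i-\mu|\le C\rho^{i-n}$ for $i\ge n$ and some $\rho<1$. We have
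$$x_k^u=\Phi(k,n)x_n^{y'}+\sum_{i=n}^{k-1}\alpha_i\Pi^u(k,i+1)\,f\big(\Phi(i,n)x_n^{y'},\,u_i-\mu\big).$$
Lemma 3.1 bounds the sum by $CB/\ell$. By (3), $\Phi(k,n)$ is a matrix with bounded inverse times $(k/\ell)^{\alpha\bar A}$. Hence $V_k^\eta\ge cX-C\sqrt{L/k}$. Together with (9), this proves part (1).

### 4.3 Worst-Case Growth

We use Barabanov's theorem [3, 20]. For a compact, convex, irreducible set of matrices, here $A(\mathcal M)$, there is a norm $\|\cdot\|_\Lambda$ such that
$$\max_{U\in\mathcal S_t}\|Ux\|_\Lambda=e^{\Lambda t}\|x\|_\Lambda\qquad\text{for all }x\in\mathbb R^d,\ t\ge0.\tag{11}$$
The next lemma is proved in Appendix B.

**Lemma 4.1.** *Fix a word of length $n$, and let $n\le n'\le2n$. The set of products $\Pi^y(n',n)$ over all its continuations is within Hausdorff distance $Cn^{-1/2}$ of $\mathcal S_{\alpha\log(n'/n)}$.*

Measure $R$ in the norm $\|\cdot\|_\Lambda$. For $n\le n'\le2n$,
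$$R(n')\le\big((n'/n)^{\alpha\Lambda}+Cn^{-1/2}\big)R(n)+C .$$
The errors are summable along powers of two. This gives $R(n)=O(1)$, $O(\log n)$ or $O(n^{\alpha\Lambda})$, according as $\Lambda$ is negative, zero or positive.

Let $\Lambda>0$. Let $R_2(n)$ be the largest value of $\|x_n^y-x_n^{y'}\|_\Lambda$ over pairs of words with the same last letter. Such words have the same continuations, and their difference evolves linearly. So (11) and Lemma 4.1 give
$$R_2(n')\ge\big((n'/n)^{\alpha\Lambda}-Cn^{-1/2}\big)R_2(n).$$
If $R_2(n)>0$ for one sufficiently large $n$, then $2R(n')\ge R_2(n')\ge c\,n'^{\alpha\Lambda}$ for all later $n'$.

Otherwise, $x_n$ is a function of $Y_{n-1}$ for all large $n$. Each letter has probability bounded below, and $x_n\to0$ in probability by Theorem 2.1(1). Hence $R(n)\to0$. But following the cycle of Section 4.1 during $[n,2n)$ then gives $x_{2n}-x_n\to(\alpha\log2)\,\xi(\nu)\ne0$, a contradiction.

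Part (2) now follows from part (1) and $N_\ell(x)\asymp\|(k/L)^{\alpha\bar A}\|\,\|x\|$. ∎

## 5 Proof of Theorem 2.3

Here $B\asymp\sqrt{L/k}+L^\omega k^{-\alpha\lambda}$. Let $E$ be the spectral projection of $\bar A$ onto $\mathbb Rv$. The *cost* of a control on an interval is $\sum_i\mathrm{KL}(u_i\|\mu)$. By Pinsker's inequality, it is at least $\frac12\sum_i|u_i-\mu|^2$.

### 5.1 Almost Periodicity of the Reachable Sets

Let $\mathcal K_n=\{n^{-\alpha\Lambda}x_n^y:y\text{ a word}\}$. These sets lie in a fixed $\|\cdot\|_\Lambda$-ball. Let $\mathcal X$ be the compact space of nonempty compact subsets of that ball, with the Hausdorff metric. By (11),
$$T_s\mathcal K=\{e^{-\alpha\Lambda s}Ux:\ U\in\mathcal S_{\alpha s},\ x\in\mathcal K\}$$
defines a continuous nonexpansive semigroup on $\mathcal X$. Summing the errors of Lemma 4.1 and the additive terms over dyadic intervals gives
$$\operatorname{dist}\big(\mathcal K_{n'},T_{\log(n'/n)}\mathcal K_n\big)\le C(n^{-1/2}+n^{-\alpha\Lambda})\qquad\text{for all }n'\ge n.\tag{12}$$

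Let $\Omega=\bigcap_sT_s(\mathcal X)$. By compactness, $\Omega$ attracts every orbit and $T_s\Omega=\Omega$. A nonexpansive surjection of a compact metric space is an isometry. So $T$ extends to a group of isometries of $\Omega$.

By (12), $\operatorname{dist}(\mathcal K_n,\Omega)\to0$. If $\mathcal K_n'$ is a nearest point of $\Omega$, then (12) also shows that $T_{-\log n}\mathcal K_n'$ is Cauchy. Let $\mathcal K_\infty$ be its limit, and put $\mathcal K(s)=T_s\mathcal K_\infty$. Then
$$\operatorname{dist}(\mathcal K_n,\mathcal K(\log n))\to0.\tag{13}$$
The function $\mathcal K(\cdot)$ is almost periodic, because its translates are isometric to a subset of $\Omega$.

### 5.2 The Early Control Problem

For $m<n$ and $L'\ge0$, define
$$W(m,L',n)=n^{\alpha\lambda}\max\|E\,\Pi^u(n,m)\,x_m^w\|,$$
over words $w$ of length $m$ and controls on $[m,n)$ of cost at most $L'$. If the cost is at most $bm$, then (3), (4) and Gronwall's inequality give
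$$\|\Pi^u(n,i)-(n/i)^{\alpha\bar A}\|\le C_b\sqrt{m/i}\,(i/n)^{\alpha\lambda}\qquad(m\le i\le n).\tag{14}$$

The continuous counterpart of this problem is
$$Z'(r)=\frac\alpha rA(u(r))Z(r),\qquad Z(1)=I,\qquad\int_1^\infty\mathrm{KL}(u(r)\|\mu)\,dr\le b .$$
The same estimate shows that $r^{\alpha\lambda}EZ(r)$ converges, with error at most $C_br^{-1/2}$. Let $\mathcal U_b$ be the bounded set of these limits, and put
$$\Psi(b,s)=\sup\{\|Ux\|:\ U\in\mathcal U_b,\ x\in\mathcal K(s)\}.$$
This is a Lipschitz function of $\mathcal K(s)$, so it is almost periodic in $s$. It is also continuous in $b>0$, uniformly in $s$. Indeed, for $b'<b$, the control $\mu+(b'/b)(u-\mu)$ has cost at most $b'$ and changes $U$ by at most $C_b(1-b'/b)$.

Associate $u_i$ with the interval $[i/m,(i+1)/m)$. Step functions preserve the cost divided by $m$, and averaging over these intervals does not increase it. The discrete and continuous transition matrices for step $i$ differ by $O(i^{-2})$. Thus (13) and (14) give
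$$W(m,bm,n)=m^\omega\big(\Psi(b,\log m)+o(1)\big)\tag{15}$$
as $m\to\infty$ and $n/m\to\infty$, uniformly for bounded $b$.

Define $\chi_\eta(s)=\eta^\omega\Psi(1/\eta,\,s+\log\eta)$. For $m=\lfloor\eta L\rfloor$, equation (15) becomes
$$W(m,tL,n)=(tL)^\omega\big(\chi_{\eta/t}(\log tL)+o(1)\big),\tag{16}$$
uniformly for $t$ in compact subsets of $(0,\infty)$.

### 5.3 Splitting the Budget

Fix $\eta$, and let $n=\lfloor\sqrt{Lk}\rfloor$, so that $L\ll n\ll k$. For a feasible control,
$$x_k^u=\Pi^u(k,m)x_m^w+\sum_{i=m}^{k-1}\alpha_i\Pi^u(k,i+1)\xi(u_i).$$
By (14), $\Pi^u(k,n)=(n/k)^{\alpha\lambda}(E+o(1))$. By Cauchy–Schwarz, the terms with $i<n$ contribute at most $C_\eta\sqrt{L/k}\,(n/k)^{\alpha\lambda-1/2}$. Applying (14) to the remaining terms gives, uniformly over feasible controls,
$$x_k^u=(n/k)^{\alpha\lambda}E\,\Pi^u(n,m)x_m^w+G(u)+o(B),\qquad G(u)=\sum_{i=n}^{k-1}\alpha_i(k/i)^{\alpha\bar A}\xi(u_i).\tag{17}$$
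The first term depends only on the control before $n$, and $G$ only on the control from $n$ onwards.

Let $z$ lie in the dual unit ball. We claim that over controls on $[n,k)$ of cost at most $(1-t)L$,
$$\max\langle z,G(u)\rangle=\sqrt{L/k}\,\Big(\sqrt{2(1-t)\,z^\top\Sigma z}+o(1)\Big),\tag{18}$$
uniformly in $t$ and $z$. By compactness, we may assume that $t$ and $z$ converge.

Put $c_i=\alpha_i((k/i)^{\alpha\bar A})^\top z$. Then $k\sum_i|c_i|^2\le C$ and $k\sum_ic_i^\top\Gamma c_i\to z^\top\Sigma z$. Also $\sqrt{Lk}\max_i|c_i|\le C\sqrt{L/n}\to0$. For fixed $\theta>0$, a Taylor expansion gives
$$\sum_i\log\mathbb E\,e^{\theta\sqrt{Lk}\,\langle c_i,\xi(Y_0)\rangle}=L\big(\theta^2z^\top\Sigma z/2+o(1)\big).$$
The entropy inequality $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^X$ therefore bounds the left side of (18) by
$$\sqrt{L/k}\,\big((1-t)/\theta+\theta z^\top\Sigma z/2+o(1)\big).$$
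Conversely, the corresponding exponential tilts of $\mu$ have cost $L(\theta^2z^\top\Sigma z/2+o(1))$ and achieve $\sqrt{L/k}\,(\theta z^\top\Sigma z+o(1))$. Optimizing $\theta$ proves (18). If its right side degenerates, $u=\mu$ gives the lower bound.

Write the norm as a maximum over $z$, and use the symmetry $z\mapsto-z$. Then (17) and (18) give
$$V_k^\eta=\max_{t\in[0,1],\,|g|\le1}\Big\|k^{-\alpha\lambda}W(m,tL,n)\,v+\sqrt{2(1-t)L/k}\ \Sigma^{1/2}g\Big\|+o(B).\tag{19}$$

### 5.4 Completing the Proof

First take $k=\lceil L\log L\rceil$. The Gaussian term is then negligible, so
$$V_k^\eta=L^\omega k^{-\alpha\lambda}\big(\chi_\eta(\log L)+o(1)\big).$$
Theorem 2.1(2) gives $\limsup_{s\to\infty}|\chi_\eta(s)-\chi_{\eta'}(s)|\le C(\eta+\eta')$. By almost periodicity, the same bound holds for every $s$. Hence $\chi_\eta$ converges uniformly to an almost periodic function $\chi$, with $|\chi_\eta-\chi|\le C\eta$. Theorem 2.2 gives $\inf\chi>0$.

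Now let $k$ be general and $\eta$ small. For $t\ge\sqrt\eta$, (16) gives
$$|L^{-\omega}W(m,tL,n)-t^\omega\chi(\log tL)|\le C\sqrt\eta+o(1).$$
For $t<\sqrt\eta$, both terms on the left are at most $C\eta^{\omega/2}+o(1)$, because $W$ increases with the budget.

Insert these bounds into (19), apply Theorem 2.1(2), and let $\eta\to0$. This shows that $q_k(\delta)$ differs from the claimed expression by $o(B)$. Since $q_k(\delta)\asymp B$, part (1) follows.

For $d=1$, the quantity $\max_{x\in\mathcal K(s)}\|x\|$ does not depend on $s$. By (13), it equals $R_*=\lim n^{-\alpha\Lambda}R(n)$. Thus
$$\Psi(b,s)=R_*\exp\Big(\alpha\sup_u\int_1^\infty\big(A(u(r))+\lambda\big)\frac{dr}r\Big).$$
By the entropy inequality, the optimal $u(r)$ is the exponential tilt of $\mu$ by $A$ with parameter $\theta_0/r$, where $\theta_0$ exhausts the budget. Its cost is
$$\theta_0\int_0^{\theta_0}\frac{\theta\phi'(\theta)-\phi(\theta)}{\theta^2}\,d\theta=\phi(\theta_0),$$
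and the supremum equals $\int_0^{\theta_0}\phi'(\theta)\,d\theta/\theta$. With $\phi(\theta_0)=1/\eta$, we have $(\lambda+\Lambda)\theta_0\sim1/\eta$. Letting $\eta\to0$ gives the formula for $\chi$.

The large deviation limit follows from part (1), with $L$ a constant multiple of $k^\kappa$. ∎

## 6 Proof of Theorem 2.4

Use the Euclidean norm, take $\alpha=1$, and let the samples be i.i.d. and uniform on $\{1,2\}$. Let $\mathsf J$ be the rotation by $\pi/2$ and let $E=\operatorname{diag}(1,0)$. For a small $\theta>0$, set
$$A(1)=I+\theta\mathsf J,\qquad A(2)=-3I-\theta\mathsf J-2\theta(I-E),\qquad b(1)=-b(2)=(1,0)^\top .$$
Then $x^*=0$ and $\bar A=\operatorname{diag}(-1,-1-\theta)$, so $\lambda=1$. The instance is irreducible because $A(1)$ has no real eigenvector. Both symmetric parts are at most $I$, with equality for $A(1)$. Hence $\Lambda=1$, $\kappa=1/2$ and $\omega=2$. Take a large integer $h$ and $x_0=(h,0)^\top$. In this section, $c$ and $C$ do not depend on $\theta$ or $h$.

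Let $u$ denote the weight of letter $2$. Then
$$A(u)=(1-4u)I+\theta M(u),\qquad M(u)=(1-2u)\mathsf J-2u(I-E).$$
The flow $\tilde Z$ of $\theta M(u(t))$ is nonexpansive. Comparing it with the flows for $u=0$ and $u=1/2$ gives
$$\|\tilde Z(t)-e^{\theta t\mathsf J}\|\le4\theta\int_0^tu,\qquad\|\tilde Z(t)-e^{-\theta t(I-E)}\|\le4\theta\int_0^t|u-\tfrac12| .\tag{20}$$

Every element of $e^{-t}\mathcal S_t$ has the form $e^{-4\int u}\tilde Z(t)$. By the first bound in (20), it lies within $\theta$ of the segment $[0,1]\,e^{\theta t\mathsf J}$. The endpoint $e^{\theta t\mathsf J}$ is attained.

Relabel time $i+h$ as $i$, which does not change $\mathcal K(\cdot)$. The recursion then has stepsizes $1/i$ and starts from $\mathcal K_h=\{(1,0)^\top\}$. Estimate (12) holds from time $h$ with a constant independent of $h$. So, for $h$ large and all large $s$, the set $\mathcal K(s)$ lies within $2\theta$ of the segment from $0$ to $e^{\theta(s-\log h)\mathsf J}(1,0)^\top$. It also contains a point within $2\theta$ of that endpoint.

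Controls of budget $1$ satisfy $\int_1^\infty|u(r)-\frac12|\,dr/r\le C$. By the second bound in (20), every $U\in\mathcal U_1$ is a bounded scalar multiple of $E+O(\theta)$. Also $E\in\mathcal U_1$. As the segment rotates, we obtain
$$\liminf_{s\to\infty}\Psi(1,s)\le C\theta,\qquad\limsup_{s\to\infty}\Psi(1,s)\ge1/2.\tag{21}$$

To pass from $\Psi$ to $\chi$, let $m'=\lfloor\eta L\rfloor$ and $m=\lfloor L\rfloor$. A product driven by a control on $[m',m)$ is a convex combination of products driven by words. Conversely, each word on that interval costs at most $L\log2\le L$. The additive terms there change $W$ by $o(L^2)$. Therefore
$$W(m',L,n)-o(L^2)\le W(m,L,n)\le W(m',2L,n)+o(L^2).$$
Using (15), (16) and (21), and letting $\eta\to0$, we get $\inf\chi\le C\theta$ and $\sup\chi\ge1/8$. So $\chi$ is not constant when $\theta$ is small.

By Corollary 2.2, the sequence in the theorem eventually lies between two negative constants. Suppose that it converges to $-I_*$ for some $\epsilon$. Fix $\tau\in(0,1)$. For large $k$, the quantile is at most $\epsilon$ at $L=(1-\tau)I_*\sqrt k$, and it exceeds $\epsilon$ at $L=(1+\tau)I_*\sqrt k$. Successive values of $\log L$ become arbitrarily close, so Theorem 2.3 gives
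$$(1-\tau)^2I_*^2\sup\chi\le\epsilon\le(1+\tau)^2I_*^2\inf\chi .$$
Letting $\tau\to0$ would make $\chi$ constant, a contradiction. ∎

## 7 Applications

### 7.1 Linear Stochastic Approximation

In these examples, the samples are i.i.d., $\alpha\lambda>1/2$, and the noise does not vanish at $x^*$.

*A positive $D$ does not imply a heavy tail.* Let $d=1$, and let $A(Y)$ equal $-1/2$ or $-10$ with probabilities $0.99$ and $0.01$. Then $D>8$, but $\Lambda=-1/2$, so the tail is sub-Gaussian.

*Almost surely Hurwitz matrices do not imply a light tail.* Let
$$A(1)=\begin{pmatrix}-1&4\\0&-1\end{pmatrix},\qquad A(2)=A(1)^\top,$$
with probabilities $1/50$ and $49/50$. The instance is irreducible and $\lambda=11/25$. Both matrices have symmetric part $(A(1)+A(2))/2$, whose largest eigenvalue is $1$. Hence $\Lambda=1$, and a fixed error has probability $\exp(-\Theta(k^{11/36}))$.

*Mini-batches do not change the speed.* Averaging a fixed number of samples changes neither $\bar A$ nor the convex hull of the $A(y)$. It therefore leaves $\kappa$ unchanged.

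### 7.2 Reinforcement Learning

The multi-step and off-policy TD algorithms in [6] are linear recursions with i.i.d. samples from a finite set. Theorem 2.2 determines their quantiles whenever $\alpha\lambda>1/2$ and the update does not vanish identically at the solution.

The sampling scheme can change the answer. Consider on-policy TD(0) on two states with uniform transitions, unit rewards, discount $\gamma>1/2$, and scalar features $\phi(s)\in\{1/2,1\}$. Here $A(s,s')=\phi(s)(\gamma\phi(s')-\phi(s))$ and $\lambda=(10-9\gamma)/16$.

- With i.i.d. transitions, the transition from feature $1/2$ to feature $1$ can repeat. So $\Lambda=(2\gamma-1)/4$, and a fixed error has probability $\exp(-(c_\epsilon+o(1))k^{(10-9\gamma)/(6-\gamma)})$. The exponent tends to $1/5$ as $\gamma\to1$.
- Along one trajectory, only cycles can repeat. The two loops and the two-state cycle have averages $-(1-\gamma)/4$, $-(1-\gamma)$ and $(4\gamma-5)/8$. So $\Lambda<0$, and the same probability decays exponentially in $k$.

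For tabular $Q$-learning with $\alpha_0\le1$, the iterates are bounded and the mean operator is an $\ell_\infty$-contraction [6]. Under Assumptions 2.1 and 2.2(a), Theorem 2.1 gives $q_k(\delta)=V_k^\eta(\delta)+(O(\eta)+o(1))\sqrt{L/k}$, uniformly in $k\ge2\ell$. The optimal policy need not be unique.

## 8 Conclusion

We reduced the high-confidence error of SA to a deterministic problem with an entropy budget. For linear SA, this gave matching bounds on each instance. Under further spectral assumptions, it also gave the large deviation speed $k^{\lambda/(\lambda+\Lambda)}$ and sharp asymptotics that can oscillate.

*Future Work.* Our results assume a finite sample space and stepsizes of order $1/k$. We have not tracked how the constants depend on the dimension or the mixing time. For nonlinear operators, it remains to find an explicit quantity that matches $q_k(\delta)$ at every $k$, as $B_k(\delta)$ does in the linear case.

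## References

[1] S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

[2] D. Bajovic, D. Jakovetic and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. arXiv:2211.00969, 2022.

[3] N. E. Barabanov. Absolute characteristic exponent of a class of linear nonstationary systems of differential equations. *Siberian Math. J.* 29, 1988.

[4] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

[5] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299, 2016.

[6] Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.* 35, 2025. arXiv:2303.15740.

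[7] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[8] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13, 1973.

[9] P. Dupuis and D. Johnson. Moderate deviations for recursive stochastic algorithms. arXiv:1401.6055, 2014.

[10] P. Dupuis and H. J. Kushner. Stochastic approximations via large deviations: asymptotic properties. *SIAM J. Control Optim.* 23, 1985.

[11] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*, 2021.

[12] T. E. Harris. Branching processes. *Ann. Math. Statist.* 19, 1948.

[13] H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.

[14] D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

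[15] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

[16] A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II. *Theory Probab. Appl.* 14, 1969.

[17] T. Pham, A. Rinaldo and P. Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.

[18] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[19] G. Thoppe and V. Borkar. A concentration bound for stochastic approximation via Alekseev's formula. *Stochastic Systems* 9, 2019.

[20] F. Wirth. The generalized spectral radius and extremal norms. *Linear Algebra Appl.* 342, 2002.

# Appendices

## A Proof of Technical Results in Support of Theorem 2.1

### A.1 Proof of Lemma 3.1

Under the hypothesis of part (2), Cauchy–Schwarz gives
$$\sum_{i\ge n}\alpha_i(i/n)^{1/4}|u_i-\mu|\le C\sqrt K.\tag{22}$$

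*Case (a).* Take $a=\alpha(1-\gamma_c)$. Part (1) is immediate. Step $i$ has Lipschitz constant at most $1-(1-\gamma_c)\alpha_i+C\alpha_i|u_i-\mu|$. By (22), $\varphi^u_{n',n}$ is $C_K(n/n')^a$-Lipschitz, which gives part (2).

*Case (b).* Take any $a\in(1/2,\alpha\lambda)$. Part (1) follows from $\|r^{\alpha\bar A}\|\le Cr^{-a}$ for $r\ge1$, and from $N_n(Gx)\le\|G\|N_n(x)$ for $G\in\mathfrak A$.

Let $-\lambda_1,-\lambda_2,\dots$ be the distinct real parts of the eigenvalues of $\bar A$, with real spectral projections $E_1,E_2,\dots$. These projections belong to $\mathfrak A$, and $\|e^{t\bar A}E_i\|\le C(1+|t|)^de^{-\lambda_it}$ for all real $t$.

Put $s=\alpha\log(k/n')$ and $t=\alpha\log(n'/n)$, and let $G\in\mathfrak A$ with $\|G\|\le1$. We have
$$e^{s\bar A}E_iGE_je^{t\bar A}x=\begin{cases}(e^{-t\bar A}E_i)\,e^{(s+t)\bar A}\,(GE_je^{t\bar A})\,x&\text{if }\lambda_j\ge\lambda_i,\\[2pt] (e^{s\bar A}E_i)\,G\,(E_je^{-s\bar A})\,e^{(s+t)\bar A}x&\text{if }\lambda_j<\lambda_i.\end{cases}$$
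The first expression has norm at most $C(1+t)^{2d}N_n(x)$. The second has norm at most $C(1+s)^{2d}e^{-(\lambda_i-\lambda_j)s}N_n(x)\le CN_n(x)$. Summing over $i,j$ and using (3),
$$N_{n'}(\Phi(n',n)x)\le C(n'/n)^{1/4}N_n(x).$$

Let $g_i=(i/n)^{-1/4}N_i(\Pi^u(i,n)x)$. By (4),
$$g_{n'}\le Cg_n+C\sum_{i=n}^{n'-1}\alpha_i|u_i-\mu|\,g_i .$$
Gronwall's inequality and (22) give the first bound in part (2). For the second, use (4) with $n'=k$ and $\|\Phi(k,i)x\|\le CN_i(x)$:
$$\|\Pi^u(k,n)x\|\le CN_n(x)+C\sum_{i\ge n}\alpha_i|u_i-\mu|(i/n)^{1/4}g_i\le C_KN_n(x).\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $z_i=\varphi^u_{i,n}(x)$ and $z_i'=\varphi^v_{i,n}(x)$. We have $N(z_{i+1}-z_i)\le K\alpha_i(N(z_i)+e_*)$ and $\sum_i\alpha_i\le C_T$. Once $K\alpha_n\le1/2$, the quantity $N(z_i)+e_*$ therefore changes by at most a factor $C_{K,T}$ in either direction. This proves the second claim.

For the first, write
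$$z_l-z_l'=\sum_{i=n}^{l-1}\alpha_if(z_i,u_i-v_i)+\sum_{i=n}^{l-1}\alpha_i\big[f(z_i,v_i)-f(z_i',v_i)\big].$$
For each $y$, the sequence $f(z_i,y)$ has size and total variation at most $C_{K,T}(N(x)+e_*)$. Summation by parts bounds the first sum by $C_{K,T}(N(x)+e_*)\Delta_{[n,n')}(u,v)$. Gronwall's inequality absorbs the second sum. ∎

### A.3 Proof of Lemma 3.3

(1) Let $g:\mathcal Y\to\mathbb R^{\mathcal Y}$ solve the Poisson equation $g(y)-Pg(y)=y-\mu$. Then
$$Y_i-\mu=[g(Y_{i+1})-Pg(Y_i)]+[g(Y_i)-g(Y_{i+1})].$$
The first bracket is a bounded martingale difference. The weighted partial sums of the second are $O(\alpha_n)$, because the stepsizes decrease. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives the claim.

(2) Let $X=\sum_{i\ge m}g_i(Y_i)$, where each real function $g_i$ has $\mu$-mean zero and $|g_i|\le c_i$. By geometric mixing, the $l$th increment of the Doob martingale of $X$ is at most $C\sum_{i\ge l}\rho^{i-l}c_i$ in absolute value. The squares of these bounds sum to at most $C\sum_ic_i^2$. Likewise $|\mathbb E_wX|\le C(1+\sum_ic_i^2)$. Hoeffding's lemma gives
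$$\log\mathbb E_we^X\le C\Big(1+\sum_ic_i^2\Big).$$

Take $g_i(y)=s\langle u_i-\mu,\,y-\mu\rangle$, and let $U=\sum_{i\ge m}|u_i-\mu|^2$. The entropy inequality gives $sU\le\mathrm{KL}(\mathbb Q\|\mathbb P_w)+C+Cs^2U$. Choose $s$ to be a small constant. ∎

### A.4 Proof of Lemma 3.4

Let $\psi(\theta)=\log\mathbb E_we^{\langle\theta,G\rangle}$, $\bar G=\mathbb E_{\mathbb Q}G$ and $s=\tau^2/8$. Let $\theta$ maximize
$$\langle\theta,\bar G\rangle-\psi(\theta)-sL|\theta|^2/2 .$$
The maximum is nonnegative, and $\langle\theta,\bar G\rangle-\psi(\theta)\le\mathrm{KL}(\mathbb Q\|\mathbb P_w)\le L$. Hence $|\theta|^2\le2/s$. The first-order condition is $\bar G-\nabla\psi(\theta)=sL\theta$. It follows that
$$|\bar G-\nabla\psi(\theta)|\le\tau L/2,\qquad\langle\theta,\nabla\psi(\theta)\rangle-\psi(\theta)\le\mathrm{KL}(\mathbb Q\|\mathbb P_w).\tag{23}$$

Under the tilted law $d\mathbb P_\theta=e^{\langle\theta,G\rangle-\psi(\theta)}d\mathbb P_w$, the samples form an inhomogeneous Markov chain. Fix $r$ with $P^r>0$. Its $r$-step transition probabilities have the form
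$$\frac{\Xi(y,y')\,\beta(y')}{\sum_{y''}\Xi(y,y'')\,\beta(y'')}.$$
Here $\Xi$ is the tilted weight of the $r$-step paths, and $\beta>0$ is the weight of the future. The entries of $\Xi$ lie between $p^re^{-rK|\theta|}$ and $e^{rK|\theta|}$. So every row dominates $c_{K,\tau}\,\beta/\sum\beta$.

This Doeblin condition makes covariances decay geometrically, and so $\mathbb E_\theta|G-\nabla\psi(\theta)|^2\le C_{K,\tau}L$. With $\mathbb P_\theta$-probability at least $1/2$, we therefore have $|G-\nabla\psi(\theta)|\le C_{K,\tau}\sqrt L$. On this event, (23) gives $|G-\bar G|\le\tau L$ and
$$\frac{d\mathbb P_w}{d\mathbb P_\theta}\ge\exp\big(-\mathrm{KL}(\mathbb Q\|\mathbb P_w)-C_{K,\tau}\sqrt L\big).$$
Integrating over the event proves the lemma. ∎

## B Proof of Lemma 4.1

Cut $[n,n')$ into $O(\sqrt n)$ pieces of length $\lceil\sqrt n\rceil$ and a shorter remainder. The remainder contributes a factor $I+O(n^{-1/2})$ to both the discrete and the continuous products.

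For a piece $[i,i')$, put $t=\alpha\log(i'/i)=O(n^{-1/2})$. The discrete product over the piece is $I+tA(\hat\nu)+O(1/n)$, where $\hat\nu$ is the empirical distribution of its letters. Since $\mathcal M$ is convex, $\mathcal S_t$ is within Hausdorff distance $O(1/n)$ of $\{I+tA(\nu):\nu\in\mathcal M\}$.

Every path decomposes into simple cycles and at most $|\mathcal Y|$ leftover letters. So $\hat\nu$ is within $O(n^{-1/2})$ of $\mathcal M$. Conversely, starting from any letter, every $\nu\in\mathcal M$ can be matched to this accuracy by following its cycles in the right proportions, joined by paths of bounded length.

Each piece thus contributes an error $O(1/n)$ in both directions. All partial products are bounded, so the total error is $O(n^{-1/2})$. ∎
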